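\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algorithmic,booktabs}
\usepackage[top=2.3cm,bottom=2.5cm,left=2.1cm,right=2.1cm]{geometry}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\priv}{\mathrm{priv}}
\newcommand{\Dp}{\Delta_{\mathrm{p}}}
\def\O{\mathcal{O}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Differentially Private Convex Learning without Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Excess risk bounds for differentially private stochastic gradient descent (DP-SGD) are usually proved through the stability of the iterates. In such proofs the privacy noise cancels, and non-smooth losses require $n^2$ steps on $n$ examples. We ask whether a private algorithm needs to be stable at all, and show that it does not. For convex Lipschitz losses on a bounded domain, every $(\epsilon,\delta)$-differentially private algorithm has excess population risk at most $e^\epsilon$ times its excess empirical risk, plus $\O(e^{\epsilon}/\sqrt n+\delta)$. The reason is that every convex problem becomes a low-noise problem once a linear term is subtracted. The result has versions for pairwise losses, for arbitrary norms and in high probability. It implies that plain minibatch DP-SGD attains the optimal rate for non-smooth losses in $n$ steps. We also determine, up to a constant factor, how much noise prevents overfitting. After $n$ steps in dimension of order $n$, gradient descent with noise level $K/\sqrt{n\log n}$ can have constant excess risk if $K$ is small, and always has excess risk $\O(n^{-1/2+\O(1/K)})$ if $K$ is a large constant.
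\end{abstract}

\parindent=0cm
\parskip=0.6ex

\section{Introduction}
Adding Gaussian noise to stochastic gradients is the standard way to train a model under differential privacy (DP) \cite{dmns,bst}. For convex losses, the training error of the resulting algorithm, DP-SGD, is easy to bound. Its population risk is harder to control, because an empirical minimizer of a convex Lipschitz loss may have constant excess risk \cite{ssss}, even when the dimension $d$ is proportional to the sample size $n$ \cite{feldman}. The optimal excess risk under $(\epsilon,\delta)$-DP is nevertheless known to be $\O(n^{-1/2}+\Dp)$ \cite{bftt}, where
\[
\Dp:=\frac{\sqrt{d\log(1/\delta)}}{n\epsilon}.
\]
The proofs of this rate that we know of either use each example once, or show that the output moves very little when one example is replaced. The latter property is called argument stability.

Wang, Lei, Ying and Zhou \cite{wlyz} take the second route. They treat pointwise and pairwise losses that are $\alpha$-H\"older smooth, and obtain faster rates under a low-noise condition, which says that some model has zero risk. Their analysis feeds the same Gaussian vectors to two runs on neighboring datasets. These vectors cancel, so DP-SGD inherits the stability bound of noiseless SGD. This bound is useful only for very small steps, and for $\alpha=0$ it calls for $n^2$ of them. Without noise the obstacle is real, since gradient descent (GD) overfits when it is run for $n$ steps of size $n^{-1/2}$ \cite{akl,ssk,livni}. This raises the question studied here: \emph{can DP-SGD overfit when its steps are too large for stability, and how much noise does it take to rule this out?}

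\begin{table}[t]
\centering\small
\caption{Guarantees for noisy projected SGD without regularization or localization. The first four rows use one example per step and the last three use minibatches. Larger batches do not reduce the stability term caused by non-smoothness. Remark~\ref{rem:sgd} compares gradient counts.}\label{tab}
\begin{tabular}{lcccc}
\toprule
Work & Loss & Low-noise & Steps & Utility\\
\midrule
\cite{bst} & Lipschitz & $\times$ & $n^2$ & $\widetilde\O(d^{1/4}n^{-1/2}+\Dp)$\\[2pt]
\cite{bfgt} & Lipschitz & $\times$ & $n^2$ & $\O(n^{-1/2}+\Dp)$\\[2pt]
\cite{wlyzh,wlyz} & $\alpha$-H\"older & $\times$ & $n^{\frac{2-\alpha}{1+\alpha}}+n$ & $\O(n^{-1/2}+\Dp)$\\[2pt]
\cite{wlyz} & $\alpha$-H\"older & $\checkmark$ & $n^{\frac{2}{1+\alpha}}$ & $\O(n^{-\frac{1+\alpha}{2}}+\Dp)$\\
\midrule
This paper & Lipschitz & $\times$ & $n$ & $\O(n^{-1/2}+\Dp)$\\[2pt]
 & $\alpha$-H\"older & $\times$ & $n^{\frac{1}{1+\alpha}}$ & $\O(n^{-1/2}+\Dp)$\\[2pt]
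 & $\alpha$-H\"older & $\checkmark$ & $\Dp^{-2/(1+\alpha)}$ & $\O(\Dp)$\\
\bottomrule
\end{tabular}
\end{table}

We answer both parts of the question. The key point is that the low-noise condition of \cite{wlyz} can always be arranged in the analysis, by subtracting a linear function with mean zero from the loss. Our contributions are the following.
\begin{itemize}[leftmargin=6mm]
\item We prove that every private algorithm turns a bound on the optimization error into a bound on the excess population risk. The cost is a factor $e^\epsilon$ and the sampling error of a single gradient average. This holds in every norm and with high probability, and for pairwise losses with $e^{2\epsilon}$ in place of $e^{\epsilon}$. The factor $e^\epsilon$ is optimal up to a constant.
\item We deduce that minibatch DP-SGD reaches the optimal rate as soon as its training error does. This takes $n$ steps for non-smooth losses, where the best earlier bound was $n^2$ (Table~\ref{tab}).
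\item We locate the noise level at which GD with $n$ steps stops overfitting. It is of order $(n\log n)^{-1/2}$, which corresponds to $\epsilon\asymp\log n$. Below this level GD can overfit even under the low-noise condition.
\end{itemize}

\subsection{Related Work}
For pointwise learning, Bassily, Smith and Thakurta \cite{bst} found the optimal excess empirical risk. They also derived a population bound from privacy alone, which contains the suboptimal term $d^{1/4}/\sqrt n$. The optimal rate was then reached through stability \cite{bftt,bfgt,wlyzh}, through one-pass methods \cite{fkt}, and by sampling from a regularized Gibbs measure \cite{gll}. The faster algorithms for non-smooth losses \cite{afkt,kll,resque} solve a sequence of regularized problems on disjoint parts of the sample, following the localization scheme of \cite{fkt}. For pairwise learning, localization is used in \cite{yang} and stability in \cite{wlyz}. Theorem~\ref{thm:transfer} requires no change to the algorithm.

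That privacy implies generalization is well known \cite{bst,dfhprr,bnsssu,jung}; see \cite{lampert} for recent max-information bounds. Applied to the loss itself, this principle gives an error of order $\epsilon$, which is of no use at $\epsilon=1$. We apply its multiplicative form to a recentered loss. The recentering is due to Carmon, Livni and Yehudayoff \cite{cly}, who combined it with a covering argument to bound the excess risk of every empirical minimizer by $\widetilde\O(d/n+n^{-1/2})$. The proof of Theorem~\ref{thm:transfer} is short once these two ideas are put together, but we are not aware that this has been done before.

Lower bounds for the risk of noiseless GD were proved in \cite{akl}, and the dimension was reduced to polynomial in \cite{ssk} and to linear in \cite{livni}. The lower bound of \cite{ackl} covers general full-batch methods, but needs a dimension so large that $\Dp\ge1$. Our construction follows the plan of \cite{ssk,livni}: record the sample in the iterate, decode it, and move toward a bad empirical minimizer of the loss of Feldman \cite{feldman}. The new part is a way to do this while noise is added at every step.

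\medskip
\noindent{\bf Organization of the paper.} Section~\ref{sec:setting} fixes the notation. Section~\ref{sec:main} states the results, Section~\ref{sec:proofs} proves them, and Section~\ref{sec:conclusion} lists some open questions.

\section{Learning Setting and Preliminaries}\label{sec:setting}
Let $S=(z_1,\dots,z_n)$, with $n\ge4$, consist of independent draws from a distribution $\rho$. Let $\W\subset\R^d$ be a compact convex set that contains the origin and has diameter at most $R$. In Theorem~\ref{thm:transfer} the norm $\|\cdot\|$ is arbitrary, with dual norm $\|\cdot\|_*$. In the other theorems it is Euclidean. We write $[n]=\{1,\dots,n\}$ and $a_+=\max\{a,0\}$.

\subsection{Pointwise and Pairwise Learning}
We treat both settings together, using an order $k\in\{1,2\}$. The loss is $f(\bw;\zeta)$, where $\zeta$ is one example if $k=1$ and an ordered pair of examples if $k=2$. The population risk is $F(\bw)=\E_{\zeta\sim\rho^k}[f(\bw;\zeta)]$, and $\bw^*$ minimizes $F$ over $\W$. The empirical risk is
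\[
F_S(\bw)=\frac1n\sum_{i=1}^nf(\bw;z_i)\quad(k=1),\qquad
F_S(\bw)=\frac1{n(n-1)}\sum_{i\ne j}f(\bw;z_i,z_j)\quad(k=2).
\]
Throughout, $f(\cdot;\zeta)$ is convex and $G$-Lipschitz on $\R^d$, and $\partial f$ denotes a subgradient.

\begin{definition}
The loss is \emph{$\alpha$-H\"older smooth} with parameter $L$, where $\alpha\in[0,1]$, if $\|\partial f(\bw;\zeta)-\partial f(\bw';\zeta)\|_2\le L\|\bw-\bw'\|_2^\alpha$ for all $\bw,\bw',\zeta$. The \emph{low-noise condition} holds if $f\ge0$ and $F(\bw^*)=0$.
\end{definition}
Every $G$-Lipschitz loss satisfies the first definition with $\alpha=0$ and $L=2G$.

\subsection{Differential Privacy}
\begin{definition}[\cite{dmns}]
An algorithm $\A$ is $(\epsilon,\delta)$-DP if $\mathbb P(\A(S)\in E)\le e^\epsilon\,\mathbb P(\A(S')\in E)+\delta$ for all events $E$ and all datasets $S,S'$ that differ in one entry.
\end{definition}
Integrating over level sets gives
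\begin{equation}\label{eq:dp}
\E[\psi(\A(S))]\le e^\epsilon\,\E[\psi(\A(S'))]+\delta\qquad\text{for every measurable $\psi$ with values in $[0,1]$.}
\end{equation}
If $S$ and $S'$ differ in $k$ entries, the same holds with $(k\epsilon,\delta_k)$, where $\delta_1=\delta$ and $\delta_2=(1+e^\epsilon)\delta$.

\subsection{Target of Utility Analysis}
We compare the excess population risk with the optimization error, that is,
\[
\Ex(\bw)=F(\bw)-F(\bw^*)\qquad\text{with}\qquad \Ex_S(\bw)=F_S(\bw)-F_S(\bw^*).
\]
The second quantity is at most the excess empirical risk $F_S(\bw)-\min_\W F_S$.

By optimality of $\bw^*$, the function $F$ has a subgradient $\bar g$ at $\bw^*$ such that
\begin{equation}\label{eq:opt}
\langle\bar g,\bw-\bw^*\rangle\ge0\qquad\text{for all }\bw\in\W.
\end{equation}
The subdifferential of an expectation of convex Lipschitz functions is the expectation of their subdifferentials \cite{bertsekas}. Hence there is a measurable choice of subgradients $g(\zeta)$ of $f(\cdot;\zeta)$ at $\bw^*$ with $\E[g(\zeta)]=\bar g$. Let $\xi_S$ be the empirical average of $g(\zeta)-\bar g$, formed in the same way as $F_S$. In the Euclidean case, the variance bound for U-statistics \cite{hoeffding} gives
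\begin{equation}\label{eq:xi}
\E\|\xi_S\|_2^2\le\frac kn\,\E\|g(\zeta)-\bar g\|_2^2\le\frac{kG^2}{n}.
\end{equation}
Under the low-noise condition, $\bw^*$ minimizes almost every $f(\cdot;\zeta)$. We then take $g=0$, so that $\xi_S=0$.

\section{Main Results}\label{sec:main}
We begin with a bound for all private algorithms. We then apply it to DP-SGD, and finally study what happens when the noise is too small for privacy.

\subsection{General Private Algorithms}
\begin{theorem}[From optimization error to excess risk]\label{thm:transfer}
Let $\epsilon,\delta\ge0$, let $\A$ be an $(\epsilon,\delta)$-DP algorithm with values in $\W$, and let $\bw=\A(S)$.
\begin{enumerate}[label=(\alph*)]
\item There holds
\[
\E[\Ex(\bw)]\le e^{k\epsilon}\,\E\big[\Ex_S(\bw)+\|\xi_S\|_*\|\bw-\bw^*\|\big]+3GR\delta_k .
\]
In particular, for the Euclidean norm,
\[
\E[\Ex(\bw)]\le e^{k\epsilon}\Big(\E[\Ex_S(\bw)]+GR\sqrt{k/n}\Big)+3GR\delta_k,
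\]
and the term $GR\sqrt{k/n}$ can be dropped under the low-noise condition.
\item For every $\beta\in(0,1)$, with probability at least $1-\beta$,
\[
\Ex(\bw)\le4e^{k\epsilon}\big(\Ex_S(\bw)+R\|\xi_S\|_*\big)+\frac{18e^{k\epsilon}GR\log(4/\beta)}{n}+\frac{12GR\delta_k}{\beta}.
\]
\item The factor $e^\epsilon$ is necessary. There is an absolute constant $a>0$ with the following property. For every $n$ and $\epsilon$, some Euclidean low-noise problem with $k=G=R=1$ and $d=\O(n)$ admits an $(\epsilon,0)$-DP algorithm with $\E[\Ex_S(\bw)]=a/(1+e^\epsilon)$ and $\E[\Ex(\bw)]\ge a/4$.
\end{enumerate}
\end{theorem}

\begin{remark}
Let $\epsilon=\O(1)$ and $\delta\le1/n$. By Part (a), every private algorithm with optimal excess empirical risk also has optimal excess population risk. So the algorithm of \cite{bst} was already optimal for the population risk, up to logarithmic factors. The freedom in the norm is useful as well. On the $\ell_1$ ball, $\E\|\xi_S\|_\infty=\O(G\sqrt{\log(2d)/n})$. For smooth losses, the private Frank--Wolfe method of \cite{ttz} therefore has excess population risk $\widetilde\O(n^{-1/2}+(n\epsilon)^{-2/3})$. A new variance-reduced method was designed in \cite{afkt} to reach this rate.
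\end{remark}

\begin{remark}
Part (a) also yields fast rates. Suppose that $\Ex(\bw)\ge\frac\mu2\|\bw-\bw^*\|_2^2$ on $\W$, which is a condition on the population risk only. Then $e^{k\epsilon}\|\xi_S\|_2\|\bw-\bw^*\|_2\le\frac12\Ex(\bw)+e^{2k\epsilon}\|\xi_S\|_2^2/\mu$, and \eqref{eq:xi} gives
\[
\E[\Ex(\bw)]\le2e^{k\epsilon}\,\E[\Ex_S(\bw)]+\frac{2ke^{2k\epsilon}G^2}{\mu n}+6GR\delta_k .
\]
\end{remark}

\subsection{DP-SGD for Pointwise and Pairwise Learning}
Algorithm~\ref{alg} is DP-SGD with batch size $B$. For $B=1$ it has the update rules of the two algorithms in \cite{wlyz}. For $k=1$ and $B=n$ it is noisy GD.

\begin{algorithm}[t]
\caption{Minibatch DP-SGD for a loss of order $k\in\{1,2\}$}\label{alg}
\begin{algorithmic}[1]
\STATE {\bf Inputs:} data $S$, number of steps $T$, batch size $B\le n/k$, step size $\eta$, noise level $\sigma$
\STATE {\bf Set:} $\bw_1=\mathbf 0$
\FOR{$t=1$ to $T$}
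\STATE Draw $kB$ distinct indices in uniformly random order, and split the corresponding examples into consecutive groups $\zeta_{t,1},\dots,\zeta_{t,B}$ of size $k$
\STATE $\hat g_t=\frac1B\sum_{j=1}^B\partial f(\bw_t;\zeta_{t,j})$
\STATE $\bw_{t+1}=\mathrm{Proj}_\W\big(\bw_t-\eta(\hat g_t+\bb_t)\big)$, where $\bb_t\sim\mathcal N(0,\sigma^2\mathbf I_d)$
\ENDFOR
\STATE {\bf return:} $\bw_\priv=\frac1T\sum_{t=1}^T\bw_t$
\end{algorithmic}
\end{algorithm}

The next statement is a standard calibration, included to make its conditions explicit.

\begin{lemma}[Privacy guarantee]\label{lem:privacy}
Let $0<\epsilon\le1$ and $0<\delta\le1/n$. Algorithm~\ref{alg} is $(\epsilon,\delta)$-DP if
\[
\sigma^2=\frac{1200k^2G^2T\log(1/\delta)}{n^2\epsilon^2}\qquad\text{and}\qquad B\ge\frac n4\sqrt{\frac\epsilon T}.
\]
\end{lemma}

\begin{theorem}[Utility guarantee]\label{thm:sgd}
Let $G=R=1$, and let $f$ be $\alpha$-H\"older smooth with parameter $L\le2$ and $\alpha\in[0,1]$. Take $\epsilon,\delta,\sigma$ as in Lemma~\ref{lem:privacy}. Consider either of the following two cases, and assume $\Delta\le1$.
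\begin{enumerate}[label=(\alph*)]
\item $\Delta=n^{-1/2}+\Dp$ and $B=\big\lceil\frac14\max\big\{n\sqrt{\epsilon/T},\,1/(T\Delta^2)\big\}\big\rceil$.
\item The low-noise condition holds, $\Delta=\Dp$ and $B=\big\lceil\frac14n\sqrt{\epsilon/T}\big\rceil$.
\end{enumerate}
Then for every $T\ge\Delta^{-2/(1+\alpha)}$, Algorithm~\ref{alg} with $\eta=1/(8T\Delta)$ is $(\epsilon,\delta)$-DP and satisfies
\[
\E[F(\bw_\priv)]-F(\bw^*)=\O(\Delta).
\]
\end{theorem}

\begin{remark}\label{rem:sgd}
For $\alpha=0$, Part (a) needs at most $n$ steps and $\O(n+n^{3/2}\sqrt\epsilon)$ gradients. Both numbers are $n^2$ in \cite{bfgt,wlyz}. For larger $\alpha$, the gradient counts listed in \cite{wlyz} are smaller than ours. However, the privacy theorems there assume $\sigma^2\ge2.68G^2$, and for noise of the order used here this requires $T\gtrsim n^2\epsilon^2/\log(1/\delta)$. Part (b) removes the term $n^{-(1+\alpha)/2}$ from the low-noise rates of \cite{wlyz}. Theorem~\ref{thm:sgd} is a statement about the plain algorithm; the specialized methods of \cite{fkt,kll,resque} can use fewer gradients.
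\end{remark}

\subsection{The Noise Level That Prevents Overfitting}
The algorithm in Theorem~\ref{thm:transfer}(c) is designed to overfit. One might hope that GD behaves better, and that noise far below the level needed for privacy already protects it. The next theorem shows that this is false.

\begin{theorem}[Noise threshold]\label{thm:threshold}
Let $k=G=R=1$. Run Algorithm~\ref{alg} with
\[
B=T=n,\qquad\eta=\frac1{\sqrt n},\qquad\sigma=\frac K{\sqrt{n\log n}},\qquad K>0.
\]
\begin{enumerate}[label=(\alph*)]
\item For every loss and every distribution,
\[
\E[F(\bw_\priv)]-F(\bw^*)\le\Big(5+\frac{K^2d}{2n\log n}\Big)\,n^{-\frac12+\frac2K+\frac2{K^2}}.
\]
\item There are absolute constants $K_0>0$ and $n_0$ with the following property. For every $n\ge n_0$ there is a problem satisfying the low-noise condition, on a ball in dimension $d=6002n$, such that for all $K\le K_0$,
\[
\E[F(\bw_\priv)]-F(\bw^*)\ge10^{-6}.
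\]
\end{enumerate}
\end{theorem}

\begin{remark}
In dimension $6002n$, the worst-case excess risk is thus constant for $K\le K_0$, polynomially small for every fixed $K\ge6$, and $\O(n^{-1/2}\log n)$ for $K=\log n$. The expected optimization error is $\O(n^{-1/2}\log n)$ throughout this range, so the transition is due to generalization. An analysis in which the noise cancels treats all values of $K$ alike, and hence cannot prove Part (a). Part (b) extends the lower bound of \cite{livni} for these $T$ and $\eta$ from $\sigma=0$ to the largest possible order of $\sigma$. We have not optimized the constants.
\end{remark}

\section{Proofs of Main Results}\label{sec:proofs}
We first record a multiplicative form of the generalization property of DP. Its first inequality is standard \cite{bst,dfhprr}. For the second we condition on the output, in the spirit of \cite{jung}.

\begin{lemma}\label{lem:mult}
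Let $\zeta_1,\dots,\zeta_m$ be i.i.d., and let $\bw$ be the output of an $(\epsilon,\delta)$-DP algorithm on them. Let $h(\cdot\,;\cdot)$ be a fixed measurable function with values in $[0,1]$. Put $H(\cdot)=\E_\zeta[h(\cdot;\zeta)]$ and $\bar h=\frac1m\sum_ih(\bw;\zeta_i)$. Then $\E[H(\bw)]\le e^\epsilon\E[\bar h]+\delta$. Moreover, with probability at least $1-\beta$,
\[
H(\bw)\le2e^\epsilon\Big(\bar h+\frac{\log(2/\beta)}m\Big)+\frac{2\delta}\beta .
\]
\end{lemma}
\begin{proof}
Write $\zeta_{<i}=(\zeta_1,\dots,\zeta_{i-1})$ and define
\[
p_i=\E[h(\bw;\zeta_i)\mid\bw,\zeta_{<i}],\qquad r_i=\big(H(\bw)-e^\epsilon p_i\big)_+ .
\]
Let $\chi(\bw,\zeta_{<i})$ be the indicator of $r_i>0$. Let $\bw'$ be the output when $\zeta_i$ is replaced by an independent copy. Then $(\bw',\zeta_{<i})$ has the same law as $(\bw,\zeta_{<i})$ and is independent of $\zeta_i$. Applying \eqref{eq:dp} conditionally on both datasets gives
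\[
\E[\chi(\bw,\zeta_{<i})H(\bw)]=\E[\chi(\bw',\zeta_{<i})h(\bw';\zeta_i)]
\le e^\epsilon\E[\chi(\bw,\zeta_{<i})h(\bw;\zeta_i)]+\delta=e^\epsilon\E[\chi(\bw,\zeta_{<i})p_i]+\delta .
\]
This says that $\E[r_i]\le\delta$. Let $\bar p$ and $\bar r$ be the averages of the $p_i$ and the $r_i$. Then $H(\bw)\le e^\epsilon\bar p+\bar r$, and taking expectations proves the first claim.

Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $\E[e^{-h(\bw;\zeta_i)}\mid\bw,\zeta_{<i}]\le e^{-p_i/2}$. Successive conditioning yields $\E[\exp(m\bar p/2-m\bar h)]\le1$. By Markov's inequality, each of the bounds $\bar p\le2\bar h+2\log(2/\beta)/m$ and $\bar r\le2\delta/\beta$ fails with probability at most $\beta/2$. This proves the second claim.
\end{proof}

We also use R\'enyi differential privacy. An algorithm is $(\lambda,\gamma)$-RDP if the R\'enyi divergence of order $\lambda$ between its outputs on neighboring datasets is at most $\gamma$.

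\begin{lemma}[\cite{mironov,bdrs}]\label{lem:rdp}
Let $\lambda>1$.
\begin{enumerate}[label=(\alph*)]
\item Adding $\mathcal N(0,\sigma^2\mathbf I_d)$ to a function of $\ell_2$-sensitivity $s$ is $(\lambda,\lambda s^2/(2\sigma^2))$-RDP. Under adaptive composition the second parameters add. A $(\lambda,\gamma)$-RDP algorithm is $(\gamma+\frac{\log(1/\delta)}{\lambda-1},\delta)$-DP for every $\delta\in(0,1)$.
\item Let $p,\gamma\in(0,0.1]$, and suppose that a mechanism is $(\lambda',\lambda'\gamma)$-RDP for all $\lambda'>1$. Running it on a uniformly random subset of $pn$ of the $n$ examples is $(\lambda,13p^2\lambda\gamma)$-RDP whenever $\lambda<\log(1/p)/(4\gamma)$.
\end{enumerate}
\end{lemma}
Part (b) is the subsampling theorem of \cite{bdrs}. Its further hypothesis $\log(1/p)\ge3\gamma(2+\log_2(1/\gamma))$ holds for all $p,\gamma\le0.1$.

\subsection{Proofs for General Private Algorithms}
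\begin{proof}[Proof of Theorem~\ref{thm:transfer}(a) and (b)]
Define the recentered loss
\[
\ell(\bw;\zeta)=\big[f(\bw;\zeta)-f(\bw^*;\zeta)-\langle g(\zeta),\bw-\bw^*\rangle\big]+\langle\bar g,\bw-\bw^*\rangle .
\]
The bracket is nonnegative by convexity, and the last term is nonnegative by \eqref{eq:opt}. Hence $0\le\ell\le3GR$ on $\W$, and $\ell(\bw^*;\zeta)=0$. The function $\ell$ depends on $\rho$ but not on $S$, and the algorithm does not need to know it. Its population average and its empirical average $\ell_S$ are
\begin{equation}\label{eq:ell}
\E_\zeta[\ell(\bw;\zeta)]=\Ex(\bw),\qquad\ell_S(\bw)=\Ex_S(\bw)-\langle\xi_S,\bw-\bw^*\rangle .
\end{equation}

Let $m=\lfloor n/k\rfloor\ge n/3$. For a permutation $\pi$ of $[n]$, split $z_{\pi(1)},\dots,z_{\pi(km)}$ into $m$ consecutive groups of size $k$, and let $\ell_\pi(\bw)$ be the average of $\ell(\bw;\cdot)$ over these groups. The average of $\ell_\pi$ over all $\pi$ is $\ell_S$. For a fixed $\pi$ the groups are i.i.d., and $\A$ is $(k\epsilon,\delta_k)$-DP as a function of the groups. Here a leftover example is regarded as internal randomness. So Lemma~\ref{lem:mult} applies with $h=\ell/(3GR)$ and gives
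\[
\E[\Ex(\bw)]\le e^{k\epsilon}\E[\ell_\pi(\bw)]+3GR\delta_k .
\]
Averaging over $\pi$ and using \eqref{eq:ell} proves the first inequality of Part (a). The second follows from \eqref{eq:xi}.

For Part (b), call $\pi$ good if
\[
\Ex(\bw)\le2e^{k\epsilon}\ell_\pi(\bw)+\frac{6e^{k\epsilon}GR\log(4/\beta)}m+\frac{12GR\delta_k}\beta .
\]
By Lemma~\ref{lem:mult}, each $\pi$ is good with probability at least $1-\beta/2$. By Markov's inequality, with probability at least $1-\beta$, at least half of the permutations are good. All the $\ell_\pi(\bw)$ are nonnegative, so in that case some good $\pi$ has $\ell_\pi(\bw)\le2\ell_S(\bw)$. Together with \eqref{eq:ell}, this proves Part (b).
\end{proof}
Part (c) is proved at the end of Section~\ref{sec:lower}.

\subsection{Proofs for DP-SGD}
\begin{proof}[Proof of Lemma~\ref{lem:privacy}]
Put $p=kB/n$ and $\lambda=1+2\log(1/\delta)/\epsilon\le3\log(1/\delta)/\epsilon$. Each sampled example lies in one group. So for a fixed batch and a fixed order, $\hat g_t$ has sensitivity $2G/B$. The release of $\hat g_t+\bb_t$ is then $(\lambda',\lambda'\gamma)$-RDP for all $\lambda'$, where
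\[
\gamma=\frac{2G^2}{B^2\sigma^2}=\frac{\epsilon^2}{600p^2T\log(1/\delta)}\le\frac{16\epsilon}{600\log(1/\delta)}.
\]
Averaging over the order preserves this property. We have $\gamma\le\lambda\gamma\le0.08$. Hence each step is $(\lambda,100p^2\lambda\gamma)$-RDP: this follows from Lemma~\ref{lem:rdp}(b) if $p\le0.1$, and needs no amplification otherwise. Since $100p^2\lambda\gamma T\le\epsilon/2$ and $\log(1/\delta)/(\lambda-1)=\epsilon/2$, Lemma~\ref{lem:rdp}(a) finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sgd}]
In both cases $B\le\lceil n/4\rceil\le n/2$, and privacy follows from Lemma~\ref{lem:privacy}. Also $\delta\le1/n\le\Delta$. By Theorem~\ref{thm:transfer}(a), it suffices to show that $\E[\Ex_S(\bw_\priv)]=\O(\Delta)$. This is a standard computation. The parameters satisfy
\begin{equation}\label{eq:params}
\frac1{\eta T}=8\Delta,\qquad\frac1T\le\Delta,\qquad\eta\sigma^2d=\frac{150k^2\Dp^2}\Delta=\O(\Delta),\qquad8\eta\le\Delta^{\frac{1-\alpha}{1+\alpha}}.
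\end{equation}
For every $s\ge0$ we have $2s^{1+\alpha}\le s^2/(4\eta)+2\Delta$. Indeed, $2s^{1+\alpha}>s^2/(4\eta)$ implies $s^{1-\alpha}<8\eta$. This is impossible for $\alpha=1$, and it gives $s^{1+\alpha}\le\Delta$ for $\alpha<1$. Convexity gives $f(\bw';\zeta)-f(\bw;\zeta)\le\langle\partial f(\bw';\zeta),\bw'-\bw\rangle$, so H\"older smoothness yields
\begin{equation}\label{eq:upper}
f(\bw';\zeta)\le f(\bw;\zeta)+\langle\partial f(\bw;\zeta),\bw'-\bw\rangle+\frac{\|\bw'-\bw\|_2^2}{4\eta}+2\Delta\qquad(\bw,\bw'\in\R^d).
\end{equation}
Write $a_t=\|\bw_t-\bw^*\|_2^2$ and $s_t=\|\bw_{t+1}-\bw_t\|_2$.

(a) Let $\mathbf r_t=\hat g_t+\bb_t-\partial F_S(\bw_t)$, and condition on $S$ and $\bw_t$. Then $\mathbf r_t$ has mean zero. Given one group of the batch, the law of another group is within total variation distance $4/n$ of uniform. So the centered gradients of two different groups have expected inner product at most $8/n$. Consequently
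\[
\E\|\mathbf r_t\|_2^2\le\frac1B+\frac8n+\sigma^2d\le\frac5B+\sigma^2d .
\]
The optimality condition of the projection gives $2\eta\langle\hat g_t+\bb_t,\bw_{t+1}-\bw^*\rangle\le a_t-a_{t+1}-s_t^2$. With \eqref{eq:upper} and convexity, we get
\begin{align*}
\Ex_S(\bw_{t+1})&\le\langle\partial F_S(\bw_t),\bw_{t+1}-\bw^*\rangle+\frac{s_t^2}{4\eta}+2\Delta
\le\frac{a_t-a_{t+1}}{2\eta}-\frac{s_t^2}{4\eta}-\langle\mathbf r_t,\bw_{t+1}-\bw^*\rangle+2\Delta\\
&\le\frac{a_t-a_{t+1}}{2\eta}+\eta\|\mathbf r_t\|_2^2-\langle\mathbf r_t,\bw_t-\bw^*\rangle+2\Delta .
\end{align*}
We sum over $t\le T$, take expectations, and use $\Ex_S(\bw_1)\le\Ex_S(\bw_{T+1})+1$ and Jensen's inequality. This gives
\[
\E[\Ex_S(\bw_\priv)]\le\frac1{2\eta T}+\frac{5\eta}B+\eta\sigma^2d+2\Delta+\frac1T .
\]
The right side is $\O(\Delta)$ by \eqref{eq:params} and $\eta/B\le\Delta/2$.

(b) Take $\bw'=\bw-2\eta\,\partial f(\bw;\zeta)$ in \eqref{eq:upper}. Since $f\ge0$, we get $\eta\|\partial f(\bw;\zeta)\|_2^2\le f(\bw;\zeta)+2\Delta$. Hence $\eta\,\E\|\hat g_t\|_2^2\le\E[F_S(\bw_t)]+2\Delta$. As $F_S(\bw^*)=0$ almost surely and the projection is non-expansive,
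\[
\E[a_{t+1}]\le\E[a_t]-2\eta\,\E[F_S(\bw_t)]+\eta^2\E\|\hat g_t\|_2^2+\eta^2\sigma^2d
\le\E[a_t]-\eta\,\E[F_S(\bw_t)]+2\eta\Delta+\eta^2\sigma^2d .
\]
Summing over $t$ gives $\E[\Ex_S(\bw_\priv)]\le1/(\eta T)+2\Delta+\eta\sigma^2d=\O(\Delta)$.
\end{proof}

\subsection{Proofs for the Noise Threshold}\label{sec:lower}
\begin{proof}[Proof of Theorem~\ref{thm:threshold}(a)]
The full gradient has sensitivity $2/n$. By Lemma~\ref{lem:rdp}(a), the algorithm is $(\lambda,\lambda\gamma)$-RDP for all $\lambda>1$, with $\gamma=2/(n\sigma^2)=2K^{-2}\log n$. Taking $\lambda=1+K/2$ shows that it is $(\epsilon,\delta)$-DP with
\[
\delta=n^{-1/2},\qquad\epsilon=\Big(\frac2K+\frac2{K^2}\Big)\log n .
\]
The usual bound for the projected subgradient method is
\[
\E[\Ex_S(\bw_\priv)]\le\frac1{2\eta T}+\frac\eta2(1+\sigma^2d)=\frac1{\sqrt n}\Big(1+\frac{K^2d}{2n\log n}\Big).
\]
The claim now follows from Theorem~\ref{thm:transfer}(a).
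\end{proof}

We turn to the lower bound. The iterate will have three blocks $u,y,x$. The block $u$ slowly records which examples are in the sample. Once this record stands out from the noise, a trigger fires for one step and writes a codeword of the sample into $y$. Each coordinate of $y$ either rests near $0$ or alternates between $\pm2$. In both states a gradient step erases the earlier noise, so the codeword survives. The alternating coordinates push $x$ toward a bad empirical minimizer, and this motion also keeps the trigger switched off.

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(b)]
Let $N=2n$, $M=3000n$ and $\kappa=10^{-3}$. Let $\rho$ be uniform on $[N]$. From Step 2 on, we assume that $n$ is large.

\emph{Step 1: the loss.} There are vectors $s(V)\in\{\pm1\}^M$, one for each $V\subseteq[N]$, such that
\[
\langle s(V),\one\rangle=0,\qquad\langle s(V),s(V')\rangle\le M/16\quad(V\ne V').
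\]
To see this, take $s(V)=(r_V,-r_V)$ with independent uniform $r_V\in\{\pm1\}^{M/2}$. By Hoeffding's inequality, a given pair fails with probability at most $e^{-M/1024}<4^{-N}$. Put $c(V)=(\one+s(V))/2\in\{0,1\}^M$. It has $M/2$ ones, and
\begin{equation}\label{eq:code}
\langle s(V),c(V)\rangle=M/2,\qquad\langle s(V'),c(V)\rangle\le M/32\quad(V'\ne V).
\end{equation}

Let $q:\R\to\R$ be the function with $q(0)=0$ and $q'(y)=\max\{-3,\min\{y,3\}\}$. For $v=(u,y,x)\in\R^N\times\R^M\times\R^M$ and $z\in[N]$, define $\phi=\phi_1+\phi_2+\phi_3+\phi_4$, where
\begin{align*}
\phi_1(v;z)&=\sqrt n\,\big(\sqrt n-u_z\big)_+,\\
\phi_2(v)&=\sum_{i=1}^M\Big[q(y_i)+\Big(2|y_i|-2-\frac{x_i}{\sqrt n}\Big)_+\Big],\\
\phi_3(v)&=\Theta(v)_+,\qquad\Theta(v)=\max_{V\subseteq[N]}\Big[\sum_{j\in V}\Big(u_j-\frac{\sqrt n}{100}\Big)+2\langle c(V),y\rangle\Big]-2\langle\one,x\rangle-\frac{n^{3/2}}5,\\
\phi_4(v;z)&=\Big(\max_{V:\,z\notin V}\langle s(V),x\rangle-\frac{M\sqrt n}{25}\Big)_+ .
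\end{align*}
The term $\phi_4$ is the loss of \cite{feldman}. All four terms are convex and nonnegative. Their Lipschitz constants are at most $\sqrt n$, $6\sqrt M$, $3\sqrt M$ and $\sqrt M$, which add up to less than $1000\sqrt n$. All four vanish at $v^*=(\sqrt n\,\one,0,\sqrt n\,\one)$, and $\|v^*\|_2\le55n$.

Let $\W$ be the ball of radius $1/2$ about the origin in dimension $N+2M=6002n$, and set
\begin{equation}\label{eq:scale}
f(\bw;z)=10^{-6}n^{-3/2}\phi(1000n\bw;z).
\end{equation}
Then $f$ is convex and $1$-Lipschitz, and the low-noise condition holds. Write $v_t=(u_t,y_t,x_t)=1000n\bw_t$. As long as the right side below has norm at most $500n$, the projection is inactive and
\[
v_{t+1}=v_t-\frac1n\sum_{i=1}^n\partial\phi(v_t;z_i)+e_t,\qquad v_1=0 .
\]
Here the vectors $e_t=(e_t^u,e_t^y,e_t^x)$ have independent $\mathcal N(0,\nu^2)$ coordinates, with $\nu=1000K/\sqrt{\log n}$. Every term of $\phi$ is differentiable at $0$, and the noise has a density. So, almost surely, this recursion visits no point of non-differentiability and no point with $\Theta=0$.

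\emph{Step 2: a good event.} Let $n_j$ be the number of times that $j$ occurs in $S$. Put $U=\{j:n_j\ge1\}$ and $c=c(U)$. The number $n-|U|$ is at most the number of colliding pairs in $S$, whose mean is at most $n/4$. So $|U|\ge n/2$ with probability at least $1/2$. Fix such a sample and consider the following bounds, for all $1\le t'\le t\le n$.
\begin{enumerate}[label=(E\arabic*)]
\item $\|e_t\|_\infty\le\kappa$ and $\|e_{t'}+\dots+e_t\|_\infty\le\kappa\sqrt n$.
\item $\big|\sum_{j\in U}e^u_{t,j}\big|+2|\langle\one,e_t^x\rangle|\le\kappa\sqrt n$.
\item $2|\langle c(V)-c,e_t^y\rangle|\le\kappa\sqrt n\,|V\triangle U|$ for all $V\subseteq[N]$.
\end{enumerate}
Conditions (E1) and (E2) follow from $\O(n^3)$ bounds on Gaussian variables, each at $\Omega(\sqrt{\log n}/K)$ standard deviations. In (E3), there are at most $N^r$ sets with $|V\triangle U|=r$, and the bound for each is at $\Omega(r\sqrt{\log n}/K)$ standard deviations. If $K\le K_0$ with $K_0$ small enough, the individual failure probabilities are at most $n^{-10}$ and $n^{-10r}$, respectively. So (E1)--(E3) hold together with probability at least $1/2$. We assume them from now on.

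\emph{Step 3: the record.} The term $\phi_1$ adds $n_j/\sqrt n$ to $u_j$ when $u_j<\sqrt n$, and adds nothing otherwise. Apart from the noise, only $\phi_3$ also acts on $u$. Suppose that before time $t$ the projection has been inactive, and that $\phi_3$ has been active at most once, with maximizer $V=U$. That step subtracts $1$ from $u_j$ for $j\in U$. Then (E1) gives
\begin{equation}\label{eq:u}
\begin{aligned}
&|u_{t,j}|\le\kappa\sqrt n&&(j\notin U),\\
&\frac{t-1}{\sqrt n}-\kappa\sqrt n-1\le u_{t,j}\le\min\Big\{3\sqrt n,\ \frac{(t-1)n_j}{\sqrt n}+\kappa\sqrt n\Big\}&&(j\in U).
\end{aligned}
\end{equation}
For the lower bound, either $u_j$ has stayed below $\sqrt n$ and has gained at least $1/\sqrt n$ from $\phi_1$ at each step, or we start from a time at which $u_j\ge\sqrt n$. For the bound $3\sqrt n$, we start from the last time at which $u_j<\sqrt n$ and use $n_j\le n$. When $t>n/6$, \eqref{eq:u} implies
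\begin{equation}\label{eq:margin}
\sum_{j\in U}\Big(u_{t,j}-\frac{\sqrt n}{100}\Big)-\sum_{j\in V}\Big(u_{t,j}-\frac{\sqrt n}{100}\Big)\ge9\kappa\sqrt n\,|V\triangle U|\qquad\text{for all }V.
\end{equation}
The inductions in the next two steps show that $\|y_t\|_\infty\le2+\kappa$ and $\|x_t\|_\infty\le1.1\sqrt n$ before projection. With \eqref{eq:u}, this gives $\|v_t\|_2\le100n$, so the projection is never active.

\emph{Step 4: the trigger fires.} Let $\tau$ be the first time at which $\Theta(v_\tau)>0$, and put $e_0=0$. We claim that, for $t\le\min\{\tau,n\}$,
\begin{equation}\label{eq:before}
y_t=e^y_{t-1},\qquad x_t=\sum_{t'<t}e^x_{t'}.
\end{equation}
This holds at $t=1$. Suppose that it holds at some $t<\tau$. By (E1), all hinges in $\phi_2$ are inactive, and so is $\phi_4$, because $\langle s(V),x_t\rangle\le\kappa M\sqrt n$. The gradient in $y$ is then $y_t$, and the gradient in $x$ is zero. This proves \eqref{eq:before} at time $t+1$.

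For these $t$, (E1) and (E2) give $2|\langle c(V),y_t\rangle|\le\kappa M=3n$ and $2|\langle\one,x_t\rangle|\le\kappa n^{3/2}$. By \eqref{eq:u} and $\sum_jn_j=n$,
\[
\Theta(v_t)\le(t-1)\sqrt n+3n+\kappa n^{3/2}-n^{3/2}/5,
\]
which is negative for $t\le n/6$. If $\tau\ge t=\lfloor n/2\rfloor$, then the choice $V=U$ gives
\[
\Theta(v_t)\ge\frac n2\Big(\frac{t-1}{\sqrt n}-\kappa\sqrt n-1-\frac{\sqrt n}{100}\Big)-3n-\kappa n^{3/2}-\frac{n^{3/2}}5>0 .
\]
Hence $n/6<\tau\le n/2$. By \eqref{eq:margin}, \eqref{eq:before} and (E3), the maximum in $\Theta(v_\tau)$ is attained only at $V=U$. So in step $\tau$ the term $\phi_3$ adds $-2c$ to $y$, adds $2\cdot\one$ to $x$, and subtracts $1$ from $u_j$ for $j\in U$.

To follow the trigger after time $\tau$, define
\[
\Gamma_t=\sum_{j\in U}\Big(u_{t,j}-\frac{\sqrt n}{100}\Big)-2\langle\one,x_t\rangle-\frac{n^{3/2}}5 .
\]
In any one step, $\phi_1$ and the noise together increase $\Gamma$ by at most $2\sqrt n$, by (E2). Also $\Gamma_{\tau-1}\le\Theta(v_{\tau-1})+3n\le3n$. The firing decreases $\Gamma$ by at least $4M$. Therefore $\Gamma_{\tau+1}\le3n+4\sqrt n-4M\le-3M$.

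\emph{Step 5: the oscillation.} We claim that, for $\tau<t\le n$,
\begin{equation}\label{eq:after}
y_t=2(-1)^{t-\tau}c+e^y_{t-1},\qquad x_t=2\cdot\one+\frac{t-\tau-1}{\sqrt n}\,c+\sum_{t'<t}e^x_{t'},\qquad\Gamma_t\le-3M,
\end{equation}
and that $\phi_3$ is inactive at these times. Step 4 gives \eqref{eq:after} for $t=\tau+1$. Assume that it holds at time $t$ and that $\phi_3$ has not been active since step $\tau$. Then $\|x_t\|_\infty\le1.1\sqrt n$, and the terms of $\phi$ act as follows.
\begin{itemize}[leftmargin=6mm]
\item By \eqref{eq:margin}, $\Theta(v_t)\le\Gamma_t+M\|y_t\|_\infty\le-3M+(2+\kappa)M<0$. So $\phi_3$ is inactive.
\item For a training example $z$, every $V$ with $z\notin V$ differs from $U$. By \eqref{eq:code} and (E1), $\langle s(V),x_t\rangle\le(\frac1{32}+\kappa)M\sqrt n<M\sqrt n/25$. So $\phi_4$ is inactive on the sample.
\item The argument of the $i$th hinge in $\phi_2$ is at least $2(2-\kappa)-3.1>0$ if $c_i=1$, and at most $2\kappa-0.9<0$ if $c_i=0$. So the gradient of $\phi_2$ is $y_t+2(-1)^{t-\tau}c$ in $y$ and $-c/\sqrt n$ in $x$.
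\end{itemize}
These facts give the formulas for $y_{t+1}$ and $x_{t+1}$. They also give $\Gamma_{t+1}\le\Gamma_t+2\sqrt n-M/\sqrt n\le\Gamma_t$, which completes the induction.

\emph{Step 6: the risk.} Let $\bar v=(\bar u,\bar y,\bar x)$ be the average of $v_1,\dots,v_n$. By \eqref{eq:code}, \eqref{eq:before}, \eqref{eq:after} and $\tau\le n/2$,
\[
\langle s(U),\bar x\rangle\ge\frac M2\cdot\frac{(n-\tau)(n-\tau-1)}{2n\sqrt n}-\kappa M\sqrt n\ge\Big(\frac1{20}-\kappa\Big)M\sqrt n .
\]
Thus $\phi_4(\bar v;z)\ge0.009M\sqrt n=27n^{3/2}$ for every $z\notin U$. A fresh example lies outside $U$ with probability at least $1/2$. By \eqref{eq:scale}, $F(\bw_\priv)\ge10^{-5}$ on an event of probability at least $1/4$. Since $F\ge0$ and $F(\bw^*)=0$, the proof is complete.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}(c)]
Use the problem of Step 1 with $\phi=\phi_4$, and let $U$ again be the set of values in the sample. The algorithm forms a random set $V\subseteq[N]$ by randomized response. Independently for each $j$, it leaves $j$ out of $V$ with probability $1/(1+e^\epsilon)$ if $j\in U$, and with probability $1/2$ otherwise. It returns the point of $\W$ that corresponds to $v=(0,0,\sqrt n\,c(V))$.

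Replacing one example removes at most one element from $U$ and adds at most one. So the probability of any outcome changes by a factor of at most $\frac{1+e^\epsilon}2\cdot\frac{2e^\epsilon}{1+e^\epsilon}=e^\epsilon$. By \eqref{eq:code} and \eqref{eq:scale}, the loss of the output at $z$ is zero if $z\in V$, and equals $a=10^{-6}\cdot3000\cdot(\frac12-\frac1{25})$ otherwise. The expected empirical risk is therefore $a/(1+e^\epsilon)$. A fresh example lies outside $U$ with probability at least $1/2$, so the expected population risk is at least $a/4$. Both risks vanish at $\bw^*=\mathbf 0$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
For convex losses and $\epsilon=\O(1)$, a private algorithm that minimizes the empirical risk also minimizes the population risk, up to the non-private statistical error. This holds for pointwise and pairwise learning, and it lets DP-SGD use the step size dictated by optimization alone. For GD with $n$ steps, the protection sets in at a noise level of order $(n\log n)^{-1/2}$.

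Two questions remain open. The first is to find the noise threshold when the number of steps lies between $n$ and $n^2$, where small steps and noise both help. The second is whether the lower bound persists for minibatches, whose sampling errors would disturb the record used in our construction.

\end{document}
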